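# Sharp Besov and Dini regularity in reproducing kernel Hilbert spaces with $C^{2s}$ kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou proved that the reproducing kernel Hilbert space of a $C^{2s}$ Mercer kernel on a general domain embeds compactly into $C^s$. We show that the same hypothesis forces more regularity. For $1\le p<\infty$, all such spaces lie in the Besov space $B^s_{p,q}$ if and only if
$$\frac1q\le\frac12+\frac1{\max\{p,2\}}\qquad\text{and}\qquad(p,q)\ne(2,1),$$
and the embedding is then compact. We find the exact order at which its norm grows near the exceptional pair. We also prove that a pointwise Dini integral of order $s$ has Gaussian tails, which is again sharp. Nothing is assumed about the boundary of the domain. These embeddings fail under the weaker mixed-derivative hypothesis that suffices for the embedding into $C^s$.

*MSC:* 46E22; 46E35; 68T05

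*Keywords:* Learning theory; Reproducing kernel Hilbert spaces; Derivative reproducing; Besov spaces; Riesz products

## 1. Introduction

A kernel method selects its output from a reproducing kernel Hilbert space (RKHS). The regularity of that space determines which functions the method can represent and in which norms its errors can be controlled.

Throughout, $X\subset\mathbb R^n$ is compact and equals the closure of its nonempty interior $X^o$. A *Mercer kernel* is a continuous, symmetric, positive semidefinite function $K:X\times X\to\mathbb R$. Its RKHS [1] is denoted by $\mathscr H_K$, with norm $\|\cdot\|_K$. The space $C^s(X)$ consists of the continuous functions whose partial derivatives of order at most $s$ exist on $X^o$ and extend continuously to $X$. Its norm is the sum of the supremum norms of these derivatives.

### 1.1. Derivative reproducing and embedding into $C^s$

Let $s\in\mathbb N$ and $K\in C^{2s}(X\times X)$. Write $D^{(\beta,\beta')}K$ for the derivative of order $\beta$ in the first variable and $\beta'$ in the second, and put $(D^\beta K)_x=D^{(\beta,0)}K(x,\cdot)$. Zhou [17, Theorem 1] proved that $(D^\beta K)_x\in\mathscr H_K$ for $|\beta|\le s$, that
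$$D^\beta f(x)=\langle (D^\beta K)_x,f\rangle_K\qquad\forall x\in X,\ f\in\mathscr H_K,\tag{1.1}$$
and that the inclusion $\mathscr H_K\hookrightarrow C^s(X)$ is compact. This settled the case of even order left open in [16].

Later work weakened the hypothesis. Continuity of the mixed derivatives $D^{(\beta,\beta)}K$, $|\beta|\le s$, is enough for (1.1) on an open set [15, Corollary 4.36]. A first-order version that needs the mixed derivative only near the diagonal is given in [6]. Hölder versions appear in [7] and [9, Proposition 9], where a kernel of class $C^{2s}$ still yields the space $C^s$. Besov descriptions of $\mathscr H_K$ are known under spectral assumptions on stationary kernels, see e.g. [11]. The existence of an RKHS between two given function spaces is studied in [14].

### 1.2. Regularity beyond $C^s$

Under the mixed-derivative hypothesis no smaller space than $C^s$ will do, because every $f\in C^s(X)$ lies in the RKHS of $f(x)f(y)$. Zhou's hypothesis also bounds unbalanced derivatives, of order $s+1$ in one variable and $s-1$ in the other. Our first purpose is to determine what these contribute.

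The natural measure is the fine index $q$ of $B^s_{p,q}$, which describes how the oscillations of a function are summed over scales. A $C^s$ function need not lie in any $B^s_{p,q}$ with $q<2$ (Example 1). We show that for every finite $p$ the functions in $\mathscr H_K$ do, and we find all the possible values of $q$. In particular $q=1$ is attained for every $p<2$, but not for $p=2$.

Our second purpose is a pointwise result. At almost every point the oscillations are absolutely summable over scales, and their sum has Gaussian tails.

### 1.3. Origin of the methods

We estimate a norm of $f\in\mathscr H_K$ by duality, through a Gram matrix of increments of the kernel. The closest use of this device that we know is the variation embedding for Cameron–Martin spaces in [8].

To reach $q=1$ we need cancellation between different scales. It comes from a Riesz product, whose linear term equals an $L^1$ kernel up to a remainder that is small on $L^2$. This idea belongs to the theory of Sidon sets; see Drury [5], Bourgain and Lewko [3], and especially Pisier [13]. Our stopping argument is modelled on the atomic decomposition in [4]. The counterexample at $(2,1)$ uses the standard finite-field construction of pairwise independent variables [10].

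## 2. Besov and Dini regularity in RKHS

Let $\mu$ be Lebesgue measure on $X^o$, normalized to have mass one. For a scalar or vector valued function $g$ on $X$ and $h\in\mathbb R^n\setminus\{0\}$, set
$$\delta_hg(x)=\frac{g(x+2h)-2g(x+h)+g(x)}{|h|}$$
if the segment $[x,x+2h]$ lies in $X^o$, and $\delta_hg(x)=0$ otherwise. The same notation is used for functions on a compact interval.

**Definition 1.** For $f\in C^s(X)$, $1\le p<\infty$ and $0<q<\infty$, let
$$|f|_{p,q}=\sum_{|\alpha|=s-1}\left(\int_{\mathbb R^n}\|\delta_hD^\alpha f\|_{L^p(\mu)}^q\frac{dh}{|h|^n}\right)^{1/q},\qquad 
\mathscr Df(x)=\sum_{|\alpha|=s-1}\int_{\mathbb R^n}|\delta_hD^\alpha f(x)|\frac{dh}{|h|^n}.$$
The space $C^s\cap B^s_{p,q}(X)$ consists of those $f$ for which $\|f\|_{C^s(X)}+|f|_{p,q}$ is finite. We call $\mathscr Df$ the *Dini integral* of $f$.

Thus $|f|_{p,q}$ is the Besov seminorm of smoothness $s$, defined by differences inside the domain (cf. [12]). The quantity $\|\mathscr Df\|_{L^p(\mu)}$ is the corresponding seminorm of the Triebel–Lizorkin space $F^s_{p,1}$. We omit $q=\infty$, which is trivial because
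$$|\delta_hD^\alpha f(x)|\le 2\|f\|_{C^s(X)}\qquad(|\alpha|=s-1).\tag{2.1}$$

Define $q(p)\in[1,2)$ and $\vartheta(p)$ by
$$\frac1{q(p)}=\frac12+\frac1{\max\{p,2\}},\qquad \vartheta(p)=\left|\frac1p-\frac12\right|.$$
Call $(p,q)$ *admissible* if $q\ge q(p)$ and $(p,q)\ne(2,1)$. We abbreviate $\|K\|_{C^{2s}(X\times X)}$ to $\|K\|$.

**Theorem 1.** *Let $s\in\mathbb N$, let $K\in C^{2s}(X\times X)$ be a Mercer kernel, and let $1\le p<\infty$. The following hold with constants $C,c>0$ that depend only on $n$ and $s$.*

(a) *If $p\ne2$, then*
$$|f|_{p,q(p)}\le C\,\vartheta(p)^{-1/2}\,\|K\|^{1/2}\|f\|_K\qquad\forall f\in\mathscr H_K.\tag{2.2}$$

(b) *For every $p$,*
$$\|\mathscr Df\|_{L^p(\mu)}\le C\sqrt p\,\|K\|^{1/2}\|f\|_K\qquad\forall f\in\mathscr H_K.\tag{2.3}$$
*Consequently, for $f\ne0$,*
$$\int\exp\left(\frac{c\,(\mathscr Df)^2}{\|K\|\,\|f\|_K^2}\right)d\mu\le2.$$

(c) *For every admissible pair $(p,q)$, the inclusion $\mathscr H_K\hookrightarrow C^s\cap B^s_{p,q}(X)$ is well defined and compact.*

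The proof rests on two lemmas about curves in a real Hilbert space $H$. In both, $C$ denotes an absolute constant. When complex coefficients occur, the inner product is extended bilinearly.

Let $\mathbb T=\mathbb R/\mathbb Z$. A real trigonometric polynomial has *level* $k\in\mathbb Z$ if its frequencies satisfy $2^{k-1}<|\xi|<2^{k+1}$. Let $\Pi_k$ be the Fourier projection onto the frequencies $2^{k-2}<|\xi|<2^{k+2}$. Each frequency lies in at most four of these ranges, so
$$\sum_k\|\Pi_kg\|_2^2\le4\|g\|_2^2\qquad\forall g\in L^2(\mathbb T;H).\tag{2.4}$$

**Lemma 1.** *Let $\gamma,\tilde\gamma\in C^1(\mathbb T;H)$ satisfy $\|\gamma'\|,\|\tilde\gamma'\|\le2$. Let $d\in\mathbb Z$ and $\varepsilon>0$. Suppose that for every $v$ the function $u\mapsto\langle\gamma'(u),\tilde\gamma(v)\rangle$ is Lipschitz with constant $\varepsilon2^d$. If $\sigma_k,\tilde\sigma_k$ have level $k$ and are bounded by $1$, then*
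$$S:=\sum_k\left|\left\langle\int_{\mathbb T}\gamma'\sigma_k,\int_{\mathbb T}\tilde\gamma'\tilde\sigma_{k-d}\right\rangle\right|\le C\sqrt\varepsilon .$$

**Proof.** The Schwarz inequality and (2.4) give $S\le C$, so we may assume $\varepsilon\le1$. We may also restrict $k$ to a finite subset $\mathcal K$ of one residue class modulo $4$. After changing signs of the $\sigma_k$, all the inner products in $S$ are nonnegative.

Let $a_k$ be the primitive of $-2^k\sigma_k$ with mean zero, and let $b_k=-2^{d-k}\tilde\sigma_{k-d}'$. By the inequalities of Bohr and Bernstein, both are bounded by an absolute constant. Dividing all $\sigma_k,\tilde\sigma_k$ by this constant, we may assume $|a_k|,|b_k|\le1$.

For $A\subset\mathcal K$ put $a_A=\prod_{k\in A}a_k$ and $b_A=\prod_{k\in A}b_k$. Since $\sum_{i\ge1}2^{k-4i+1}<2^{k-2}$, we have
$$\Pi_ka_A=a_A,\qquad\Pi_{k-d}b_A=b_A\qquad\text{when }\max A=k.\tag{2.5}$$
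In particular $a_A$ and $b_A$ have mean zero for $A\neq\emptyset$.

The symmetric kernel
$$\prod_{k\in\mathcal K}(1+a_k(u)a_k(u'))=\sum_Aa_A(u)a_A(u')$$
is therefore nonnegative and has integral one in each variable. By Schur's test it defines a contraction on $L^2(\mathbb T)$. Applying this to each coordinate in $H$ gives
$$\sum_A\left\|\int g\,a_A\right\|^2\le\|g\|_2^2\qquad\forall g\in L^2(\mathbb T;H).\tag{2.6}$$
The same inequality holds for the functions $b_A$.

For $A\ne\emptyset$ define $U_A=-\int\gamma'a_A'$ and $V_A=\int\tilde\gamma\, b_A$. If $\max A=k$, then (2.5) gives $U_A=\int(\Pi_k\gamma)''a_A$ and $V_A=\int(\Pi_{k-d}\tilde\gamma)b_A$. Hence, by (2.6) and Parseval's identity,
$$\sum_{\max A=k}\|U_A\|\,\|V_A\|\le\|(\Pi_k\gamma)''\|_2\|\Pi_{k-d}\tilde\gamma\|_2\le16\cdot2^d\,\|\Pi_k\gamma'\|_2\|\Pi_{k-d}\tilde\gamma'\|_2 .$$
Summing over $k$ with (2.4), we obtain
$$\sum_{A\ne\emptyset}|\langle U_A,V_A\rangle|\le C2^d.\tag{2.7}$$

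Let $F(u,v)=\partial_u\langle\gamma'(u),\tilde\gamma(v)\rangle$, so that $|F|\le\varepsilon2^d$ almost everywhere. Integration by parts shows that
$$\langle U_A,V_A\rangle=\iint F(u,v)a_A(u)b_A(v)\,du\,dv,\qquad\sum_{k\in\mathcal K}\langle U_{\{k\}},V_{\{k\}}\rangle=2^dS.$$
For $0<\rho\le1$, the Riesz product $R(u,v)=\prod_{k\in\mathcal K}(1+\rho a_k(u)b_k(v))$ is nonnegative and has integral one. Therefore
$$\left|\sum_{A\ne\emptyset}\rho^{|A|}\langle U_A,V_A\rangle\right|=\left|\iint F\,(R-1)\right|\le2\varepsilon2^d .$$
By (2.7), the sets with $|A|\ge2$ contribute at most $C\rho^22^d$. Thus $\rho S\le2\varepsilon+C\rho^2$, and we take $\rho=\sqrt\varepsilon$. □

The next lemma transfers this estimate to second differences on two intervals, whose lengths may be unrelated. This is what allows an arbitrary domain.

**Lemma 2.** *Let $I,J$ be compact intervals, and let $\Gamma\in C^1(I;H)$ and $\tilde\Gamma\in C^1(J;H)$ satisfy*
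$$\|\Gamma'\|\le 1,\qquad\|\tilde\Gamma'\|\le1,\qquad|\langle\Gamma'(u)-\Gamma'(u'),\tilde\Gamma(v)\rangle|\le|u-u'|\tag{2.8}$$
*for all $u,u'\in I$ and $v\in J$. Let $\tau>0$ and $t_j=\tau2^{-j}$ for $j\in\mathbb Z$. Then for every integer $m\ge0$:*

(i) $|\langle\delta_{t_j}\Gamma(u),\delta_{t_{j-m}}\tilde\Gamma(v)\rangle|\le4\cdot2^{-m}$ *for all $j,u,v$.*

(ii) $\sum_j\int_I\|\delta_{t_j}\Gamma\|^2\le C|I|$.

(iii) *Let $\varphi_j\in L^1(I)$ and $\psi_j\in L^1(J)$ be complex functions such that $|\varphi_j|$ and $|\psi_j|$ have integral at most $t_j$ over every interval of length at most $t_j$. Then*
$$\sum_j\left|\left\langle\int_I\varphi_j\,\delta_{t_j}\Gamma,\int_J\psi_{j-m}\,\delta_{t_{j-m}}\tilde\Gamma\right\rangle\right|\le C2^{-m/6}|I|\,|J|.$$

**Proof.** By (2.8), $|\langle\delta_t\Gamma(u),\tilde\Gamma(v)\rangle|\le t$. Taking a second difference in $v$ gives (i).

For the other parts, translate so that $I=[0,\ell/2]$ and $J=[0,\tilde\ell/2]$. Let $\gamma$ be the odd $1$-periodic function given by
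$$\gamma(u)=\ell^{-1}\{\Gamma(\ell u)-(1-2u)\Gamma(0)-2u\Gamma(\ell/2)\},\qquad0\le u\le\tfrac12,$$
and define $\tilde\gamma$ from $\tilde\Gamma$ in the same way. Both vanish at $0$ and $1/2$, so both are $C^1$ on $\mathbb T$. Their derivatives have norm at most $2$. By (2.8), the function $u\mapsto\langle\gamma'(u),\tilde\gamma(v)\rangle$ is Lipschitz with constant $2\ell/\tilde\ell$.

Put $h_j=t_j/\ell$ and $\eta_h=h^{-1}(\mathbf 1_{[h,2h]}-\mathbf 1_{[0,h]})$. Only indices with $h_j<1/4$ matter, and
$$\delta_{t_j}\Gamma(\ell u)=\int\gamma'(v)\,\eta_{h_j}(v-u)\,dv,\qquad0<u<\tfrac12-2h_j.\tag{2.9}$$
The Fourier coefficients of $\eta_h$ are at most $C\min\{|\xi|h,(|\xi|h)^{-1}\}$ in modulus. So Parseval's identity gives (ii).

For (iii), we may assume that $\varphi_j$ is real and vanishes outside $[0,\ell/2-2t_j]$, and likewise for $\psi_j$. By (2.9),
$$\int_I\varphi_j\,\delta_{t_j}\Gamma=\ell\int_{\mathbb T}\gamma'\zeta_j,\qquad\text{where }\zeta_j=\eta_{h_j}*\varphi_j(\ell\,\cdot).$$
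The hypothesis on $\varphi_j$ gives $\|\zeta_j\|_\infty\le2$ and $\|\zeta_j'\|_1\le4/h_j$. It also shows that $\zeta_j$ has a periodic primitive bounded by $2h_j$, since $\eta_h$ has a primitive that is bounded by $1$ and supported in $[0,2h]$.

Fix a smooth function $\chi_0$ supported in $[1/2,2]$ with $\sum_k\chi_0(2^{-k}y)=1$ for $y>0$. Let $P_k$ be the Fourier multiplier $\chi_0(2^{-k}|\xi|)$. These operators are uniformly bounded on $L^1$ and $L^\infty$. The bounds on $\zeta_j$, with the inequalities of Bernstein and Bohr, yield
$$\|P_k\zeta_j\|_\infty\le C\min\{1,2^kh_j\},\qquad\|P_k\zeta_j\|_1\le C(2^kh_j)^{-1}.$$
Choose $\nu\in\mathbb Z$ with $2^\nu\le\ell/\tau<2^{\nu+1}$, and set $\zeta_{j,k}=P_{j+\nu+k}\zeta_j$. Then $\zeta_{j,k}$ has level $j+\nu+k$, the series $\sum_k\zeta_{j,k}$ converges to $\zeta_j$ in $L^2$, and
$$\|\zeta_{j,k}\|_\infty\le C,\qquad\|\zeta_{j,k}\|_2\le C2^{-|k|/2}.$$
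Define $\tilde\nu$ and $\tilde\zeta_{j,l}$ from $J$ and $\psi_j$ in the same way. The sum in (iii) is at most $\ell\tilde\ell\sum_{k,l}S_{k,l}$, where
$$S_{k,l}=\sum_j\left|\left\langle\int\gamma'\zeta_{j,k},\int\tilde\gamma'\tilde\zeta_{j-m,l}\right\rangle\right|.$$

We estimate $S_{k,l}$ in two ways. The Schwarz inequality and (2.4) give
$$S_{k,l}\le C2^{-(|k|+|l|)/2}.$$
Since $2\ell/\tilde\ell\le2^{2+\nu-\tilde\nu}$, Lemma 1 applies with $d=m+k-l+\nu-\tilde\nu$ and $\varepsilon=2^{2-m-k+l}$. It gives
$$S_{k,l}\le C2^{-m/2+(|k|+|l|)/2}.$$
The geometric mean of these bounds with weights $2/3$ and $1/3$ is $C2^{-m/6-(|k|+|l|)/6}$. Summing over $k,l$ proves (iii). □

**Proof of Theorem 1.** By homogeneity we may assume $\|K\|=1$. Fix $\alpha$ with $|\alpha|=s-1$ and a unit vector $\theta$. We proceed in four steps.

*Step 1: Restricting to lines.* Put $\Phi(x)=(D^\alpha K)_x$, so that $D^\alpha f=\langle\Phi,f\rangle_K$. By (1.1),
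$$\langle(D^\beta K)_x,(D^{\beta'}K)_y\rangle_K=D^{(\beta,\beta')}K(x,y)\qquad(|\beta|,|\beta'|\le s).$$
In particular each map $x\mapsto(D^\beta K)_x$ is norm continuous on $X$.

A line parallel to $\theta$ meets $X^o$ in countably many maximal open segments. We call their closures *chords*. On a chord $\{x+u\theta:u\in I\}$, consider $\Gamma(u)=\Phi(x+u\theta)$. Testing against $f\in\mathscr H_K$ with (1.1) shows that $\Gamma$ is a primitive of the continuous function $\sum_i\theta^i(D^{\alpha+e^i}K)_{x+u\theta}$, where $e^i$ is the $i$th unit vector. Hence $\Gamma$ is $C^1$.

Let $\tilde\Gamma(v)=\Phi(y+v\theta)$ come from any chord, possibly the same one. At interior parameter values,
$$\|\Gamma'(u)\|_K^2=\sum_{i,k}\theta^i\theta^kD^{(\alpha+e^i,\alpha+e^k)}K(x+u\theta,x+u\theta),$$
$$\partial_u\langle\Gamma'(u),\tilde\Gamma(v)\rangle_K=\sum_{i,k}\theta^i\theta^kD^{(\alpha+e^i+e^k,\alpha)}K(x+u\theta,y+v\theta).$$
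Both expressions are at most $\|K\|=1$ in modulus. By continuity, every pair of chords satisfies (2.8).

*Step 2: Proving (a).* Fix $\tau\in[1,2)$, and put $t_j=\tau2^{-j}$ and $\Psi_j=\delta_{t_j\theta}\Phi$. Consider sequences $\varphi=(\varphi_j)$ and $\psi=(\psi_j)$ of functions on $X^o$ that vanish for $j$ outside a fixed finite set. For $m\ge0$ define the bilinear map
$$T_m(\varphi,\psi)=\left(\left\langle\int\varphi_j\Psi_j\,d\mu,\int\psi_{j-m}\Psi_{j-m}\,d\mu\right\rangle_K\right)_{j}.$$
An integral over $X^o$ can be computed by integrating over each chord, summing over the chords on a line, and integrating over the lines. Thus parts (i), (ii) and (iii) of Lemma 2 give, respectively,
$$\begin{aligned}
\|T_m(\varphi,\psi)\|_{\ell^\infty}&\le C2^{-m}\,\sup_j\|\varphi_j\|_{L^1(\mu)}\sup_j\|\psi_j\|_{L^1(\mu)},\\
\|T_m(\varphi,\psi)\|_{\ell^1}&\le C\,\sup_j\|\varphi_j\|_{L^2(\mu)}\sup_j\|\psi_j\|_{L^2(\mu)},\\
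\|T_m(\varphi,\psi)\|_{\ell^1}&\le C2^{-m/6}\,\sup_j\|\varphi_j\|_{L^\infty(\mu)}\sup_j\|\psi_j\|_{L^\infty(\mu)}.
\end{aligned}$$
The second line also uses the Schwarz inequality.

Let $p'$ be the conjugate exponent of $p$, and write $\vartheta=\vartheta(p)$ and $r=\max\{1,p/2\}$. We apply bilinear complex interpolation [2, Theorem 4.4.1]. Give weight $1-2\vartheta$ to the second line, and weight $2\vartheta$ to the first line if $p>2$ or to the third if $p<2$. The result is
$$\|T_m(\varphi,\psi)\|_{\ell^r}\le C2^{-\vartheta m/3}\sup_j\|\varphi_j\|_{L^{p'}(\mu)}\sup_j\|\psi_j\|_{L^{p'}(\mu)}.\tag{2.10}$$

Let $f\in\mathscr H_K$ and $q=q(p)$. Choose real $\varphi_j$ in the unit ball of $L^{p'}(\mu)$ such that the vectors $z_j=\int\varphi_j\Psi_j\,d\mu$ satisfy
$$\langle z_j,f\rangle_K=\|\delta_{t_j\theta}D^\alpha f\|_{L^p(\mu)}.$$
The conjugate exponent $q'$ satisfies $2/q'+1/r=1$. So for real numbers $c_j$, Hölder's inequality and (2.10) give
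$$\Big\|\sum_jc_jz_j\Big\|_K^2\le2\|(c_j)\|_{\ell^{q'}}^2\sum_{m\ge0}\|T_m(\varphi,\varphi)\|_{\ell^r}\le\frac C\vartheta\,\|(c_j)\|_{\ell^{q'}}^2 .$$
Pair with $f$, take the supremum over the unit ball of $\ell^{q'}$, and let the finite index set increase to $\mathbb Z$. We get
$$\Big(\sum_{j\in\mathbb Z}\|\delta_{t_j\theta}D^\alpha f\|_{L^p(\mu)}^q\Big)^{1/q}\le C\vartheta^{-1/2}\|f\|_K.$$
Integrating the $q$th power against $d\tau/\tau$ and over the unit sphere, and then summing over $\alpha$, proves (2.2).

*Step 3: Proving (b).* We may assume $p\ge2$. We work on a single chord. Replacing $\Gamma(u)$ by $\ell^{-1}\Gamma(u_0+\ell u)$ preserves (2.8) and only rescales the variables in $\delta_t\Gamma(u)$. So we may take the parameter interval to be $[0,1]$.

Let $g=\langle\Gamma,f\rangle_K$, fix $\tau\in(1/4,1/2]$, and put $t_j=\tau2^{-j}$. We claim that for every $N$,
$$\Big\|\sum_{j=0}^N|\delta_{t_j}g|\Big\|_{L^p[0,1]}\le C\sqrt p\,\|f\|_K.\tag{2.11}$$

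Let $w>0$ have norm at most one in $L^{p'}[0,1]$. Let $w_j$ be its conditional expectation with respect to the dyadic intervals of length $2^{-j}$. Set
$$\varphi_j=\frac w{w_j}\operatorname{sgn}\delta_{t_j}g,\qquad z_j=\int_0^1w_j\varphi_j\,\delta_{t_j}\Gamma .$$
Then $\int w\sum_j|\delta_{t_j}g|=\langle\sum_jz_j,f\rangle_K$. By duality, (2.11) follows once we show that
$$\Big|\sum_{j=m}^N\langle z_j,z_{j-m}\rangle_K\Big|\le Cp\,2^{-m/6},\qquad0\le m\le N.\tag{2.12}$$
Note that $|\varphi_j|$ has integral at most $2\cdot2^{-j}\le8t_j$ over any interval of length at most $t_j$.

Fix $m$. For $m\le j\le N$, call the dyadic rectangles of size $2^{-j}\times2^{m-j}$ in $[0,1]^2$ the rectangles of *generation* $j$. The conditional expectation of $w(u)w(v)$ with respect to generation $j$ is
$$W_j(u,v)=w_j(u)\,w_{j-m}(v).$$
By Doob's inequality, $W^*=\max_jW_j$ satisfies $\|W^*\|_1\le\|W^*\|_{p'}\le p$.

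For $k\in\mathbb Z$, let $\mathcal R_k$ be the family of maximal rectangles, among all these generations, on which $w(u)w(v)$ has average greater than $2^{k-1}$. They partition $\{W^*>2^{k-1}\}$. For $R\in\mathcal R_k$ write $R=I_R\times J_R$, and let $j(R)$ be its generation.

Put $\chi(y)=y\chi_0(y)$, with $\chi_0$ as in Lemma 2. For $y>0$ we have
$$y=\sum_k2^k\chi(2^{-k}y),\qquad\chi(y)=\int_{\mathbb R}y^{i\xi}\,\omega(\xi)\,d\xi,$$
where $\omega\in L^1(\mathbb R)$ comes from Fourier inversion in the variable $\log y$. If $\chi(2^{-k}W_j(u,v))\ne0$, then $(u,v)$ lies in a unique $R\in\mathcal R_k$, and $j(R)\le j$. Since $W_j^{i\xi}$ is a product of a function of $u$ and a function of $v$, it follows that
$$\sum_{j=m}^N\langle z_j,z_{j-m}\rangle_K=\sum_k2^k\sum_{R\in\mathcal R_k}\int_{\mathbb R}2^{-ik\xi}\,\omega(\xi)\,S_R(\xi)\,d\xi,$$
where
$$S_R(\xi)=\sum_{j=j(R)}^N\left\langle\int_{I_R}w_j^{i\xi}\varphi_j\,\delta_{t_j}\Gamma,\int_{J_R}w_{j-m}^{i\xi}\varphi_{j-m}\,\delta_{t_{j-m}}\Gamma\right\rangle_K.$$

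Extend each of $I_R$ and $J_R$ to the right by its own length, stopping at $1$. For $j\ge j(R)$ we have $2t_j\le|I_R|$ and $2t_{j-m}\le|J_R|$. So the differences in $S_R$ are those of the restrictions of $\Gamma$ to the extended intervals. Lemma 2(iii) on these intervals gives $|S_R(\xi)|\le C2^{-m/6}|R|$. The left side of (2.12) is therefore at most
$$C2^{-m/6}\sum_k2^k\,|\{W^*>2^{k-1}\}|\le C2^{-m/6}\|W^*\|_1\le Cp\,2^{-m/6}.$$
This proves (2.12), and hence (2.11).

Let $N\to\infty$ in (2.11) and integrate against $d\tau/\tau$. On every chord, the function $\int_0^\infty|\delta_{t\theta}D^\alpha f|\,dt/t$ then has $L^p$ norm at most $C\sqrt p\,\|f\|_K$ with respect to normalized length. By Fubini's theorem the same bound holds in $L^p(\mu)$. Minkowski's inequality in $\theta$ and $\alpha$ gives (2.3). The exponential bound follows from (2.3) with $p=2,4,6,\dots$ by expanding the exponential.

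*Step 4: Proving (c).* First let $p\ne2$ and $q=q(p)<2$. We use a gliding hump argument, as in Pitt's theorem. Let $f_i\to0$ weakly in $\mathscr H_K$, with $\|f_i\|_K\le1$. Then $f_i\to0$ in $C^s(X)$ by Zhou's theorem. It remains to show that $E(f_i)\to0$, where
$$E(f)=\int\|\delta_hD^\alpha f\|_{L^p(\mu)}^q\frac{dh}{|h|^n}.$$

Suppose instead that $E(f_i)\ge\varepsilon>0$ along a subsequence. Differences vanish for $|h|>\operatorname{diam}X$. So by (2.1), for each $\rho>0$ the part of $E(f_i)$ coming from $|h|\ge\rho$ tends to zero. For fixed $f\in\mathscr H_K$, the part of $E(f)$ coming from $|h|<\rho$ tends to zero with $\rho$. Applying the triangle inequality on each of the two regions, and using weak convergence for the norms, we find
$$\liminf_iE(f+f_i)\ge E(f)+\varepsilon,\qquad\limsup_i\|f+f_i\|_K^2\le\|f\|_K^2+1.$$
By induction, for every $M$ there is $F_M\in\mathscr H_K$ with $E(F_M)\ge M\varepsilon/2$ and $\|F_M\|_K^2\le2M$. Since $q<2$, this contradicts (2.2) for large $M$.

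Larger values of $q$ follow from this case and (2.1). Finally, if $p=2$ and $q>1$, choose $p_1>2$ with $q(p_1)\le q$ and use $|f|_{2,q}\le|f|_{p_1,q}$. □

## 3. Sharpness of the embeddings

In this section constants may depend on $X$ and $s$. After a translation and a dilation, which affect only these constants, we assume $[-1,2]^n\subset X^o$. A function of one variable is regarded as a function on $X$ through the first coordinate $x^1$.

We first check that Theorem 1 is strictly stronger than the embedding into $C^s$, and that it needs more than the mixed derivatives of $K$.

**Example 1.** By a theorem of Banach [18, Chapter XII], every square summable sequence occurs as the Fourier coefficients at the frequencies $2^j$ of a real continuous function on $\mathbb T$. Take such a function with mean zero and coefficients $c_j=1/(\sqrt j\log(j+1))$, $j\ge1$. Let $f$ be a periodic $s$-fold primitive of it.

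If $2^jh^1\in(1/8,1/4]$ and $|h|\le2^{-j-1}$, then the Fourier coefficient at $2^j$ shows that $\|\delta_hf^{(s-1)}\|_{L^1(\mu)}\ge c\,c_j$. Hence $|f|_{p,q}=\infty$ for all $p\ge1$ and $q<2$, and $\mathscr Df$ is not integrable. Yet $f\in C^s(X)$, and $f$ lies in the RKHS of the kernel $f(x)f(y)$, which has continuous mixed derivatives up to order $s$ in each variable.

The next theorem shows that neither the range of indices nor the dependence on $p$ in Theorem 1 can be improved.

**Theorem 2.** *Let $s\in\mathbb N$.*

(a) *There is a Mercer kernel $K\in C^{2s}(X\times X)$ such that, for every pair $(p,q)\in[1,\infty)\times(0,\infty)$ that is not admissible, some $f\in\mathscr H_K$ has $|f|_{p,q}=\infty$.*

(b) *There is $c>0$ such that, for all $1\le p<\infty$,*
$$\sup|f|_{p,q(p)}\ge c\,\vartheta(p)^{-1/2}\quad(p\ne2),\qquad\sup\|\mathscr Df\|_{L^p(\mu)}\ge c\sqrt p.$$
*Both suprema are over Mercer kernels with $\|K\|\le1$ and functions with $\|f\|_K\le1$.*

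**Proof.** Fix a nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[1/2,3/4]$, and put $\eta=\psi^{(s-1)}$. Write $\Delta_t^2g(u)=g(u+2t)-2g(u+t)+g(u)$. Let $\Lambda\ge4$ be a power of $2$, to be fixed in Step 1.

*Step 1: Functions that oscillate at many scales.* Let $Q\ge1$ be a power of $\Lambda$, and divide $[0,1)$ into $Q$ equal half-open intervals. Take $N$ consecutive integers $j$ with $\Lambda^j\ge Q$, and assign to each $j$ one of these intervals, $A_j$. Define
$$\phi_j(u)=\Lambda^{-js}\sum_{i\in\mathbb Z:\ i\Lambda^{-j}\in A_j}\psi(\Lambda^ju-i),\qquad F=\sum_j\phi_j,\qquad g_j=\phi_j^{(s-1)}.$$

Let $t=\tau\Lambda^{-j}$ with $\tau\in[1/8,1/4]$. The function $\Delta^2_\tau\eta$ is nonzero and supported in $[0,3/4]$. By continuity in $\tau$, its $L^1$ norm is at least some $c_0>0$. Hence
$$\|\Delta_t^2g_j\|_{L^p[0,1]}\ge c_0\Lambda^{-j}Q^{-1/p}.$$
For $k>j$ we use $\|\Delta_t^2g_k\|_p\le4\|g_k\|_p$, and for $k<j$ we use $\|\Delta_t^2g_k\|_p\le t^2\|g_k''\|_p$. In both cases
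$$\|\Delta_t^2g_k\|_p\le C_\psi\Lambda^{-j-|j-k|}Q^{-1/p},$$
where $C_\psi$ depends only on $\psi$ and $s$. Fix $\Lambda$ so large that $2C_\psi/(\Lambda-1)\le c_0/2$.

It follows that $\|\delta_hF^{(s-1)}\|_{L^p(\mu)}\ge cQ^{-1/p}$ whenever $\Lambda^jh^1\in[1/8,1/4]$ and $|h|\le\Lambda^{-j}/2$. These $N$ sets of vectors $h$ are disjoint and have the same measure under $dh/|h|^n$. Therefore
$$|F|_{p,q}\ge c_qN^{1/q}Q^{-1/p},\tag{3.1}$$
where $c_q>0$ is independent of $p$ and is bounded below for $q\ge1$.

*Step 2: Three families of kernels.* Let $N=BL$, and split the indices into $B$ blocks of $L$ consecutive integers. For a block $b$ put $F_b=\sum_{j\in b}\phi_j$, and define
$$K(x,y)=\sum_bF_b(x^1)F_b(y^1).$$
This is a smooth Mercer kernel, and $\|F\|_K\le\sqrt B$. For nonnegative integers $e,e'$ with $e+e'\le2s$, we have $j(e-s)+k(e'-s)\le s|j-k|$. Hence
$$\|K\|\le C\max_{u,v}\sum_b\sum_{j,k\in b}\Lambda^{s|j-k|}\mathbf 1_{A_j}(u)\mathbf 1_{A_k}(v).\tag{3.2}$$
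We use (3.1) and (3.2) to bound the ratio $\varrho=|F|_{p,q}/(\|K\|^{1/2}\|F\|_K)$ from below in three cases.

First take $L=1$ and $B=Q=N$, with the $A_j$ distinct. Then $\|K\|\le C$, so
$$\varrho\ge c_qN^{1/q-1/p-1/2}.\tag{3.3}$$

Next take $L=Q=1$ and $B=N$. Then $\|K\|\le CN$, so
$$\varrho\ge c_qN^{1/q-1}.\tag{3.4}$$

Finally let $L$ be arbitrary, and take $Q=\Lambda^{(s+1)L}$ and $B=Q^2$. Label the $Q$ intervals by the elements of the field $\mathbb F_Q$, and the blocks by the pairs $(b_0,b_1)\in\mathbb F_Q^2$. Choose distinct $\xi_1,\dots,\xi_L\in\mathbb F_Q$. To the $l$th index of the block $(b_0,b_1)$ assign the interval labelled $b_0+b_1\xi_l$.

Fix $u,v\in[0,1)$. For each $l$, exactly $Q$ blocks have $u$ in their $l$th interval. For $l\ne l'$, exactly one block has $u$ in its $l$th interval and $v$ in its $l'$th interval. So (3.2) gives
$$\|K\|\le C(LQ+L^2\Lambda^{sL})\le 2CLQ,$$
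and therefore
$$\varrho\ge c_qL^{1/q-1/2}Q^{2/q-1/p-3/2}.\tag{3.5}$$
At $(p,q)=(2,1)$ this reads $\varrho\ge c\sqrt L$.

*Step 3: Proving (a).* For $i\ge1$, let $K_{i,1}$ and $K_{i,2}$ be the first two kernels of Step 2 with $N=\Lambda^{i^2}$. Let $K_{i,3}$ be the third with $L=\Lambda^{i^2}$. Normalize each to have $C^{2s}$ norm one. Then
$$K=\sum_{i\ge1}2^{-i}(K_{i,1}+K_{i,2}+K_{i,3})$$
is a Mercer kernel in $C^{2s}(X\times X)$. Since $K-2^{-i}K_{i,l}$ is positive semidefinite, we have $\|f\|_K\le2^{i/2}\|f\|_{K_{i,l}}$ for $f\in\mathscr H_{K_{i,l}}$, see [1].

If $(p,q)$ is not admissible, then one of the bounds (3.3)–(3.5) is at least $c_q\Lambda^{\varepsilon i^2}$ for some $\varepsilon>0$. Thus $|\cdot|_{p,q}$ is unbounded on the unit ball of $\mathscr H_K$.

By Fatou's lemma, the sets $\{f\in\mathscr H_K:|f|_{p,q}\le M\}$, $M\in\mathbb N$, are closed. If they covered $\mathscr H_K$, one of them would contain a ball by Baire's theorem. The quasi-triangle inequality would then make $|\cdot|_{p,q}$ bounded on the unit ball, a contradiction. This proves (a).

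*Step 4: Proving (b).* Let $q=q(p)$ and $\vartheta=\vartheta(p)>0$. Whether $p<2$ or $p>2$, (3.5) gives $\varrho\ge c\sqrt L\,(LQ)^{-\vartheta}$. Take $L=\lceil1/\vartheta\rceil$. Then $(LQ)^\vartheta\le Q^{2\vartheta}\le\Lambda^{4(s+1)}$, and the first inequality follows.

For the second, put $\phi_j(u)=\Lambda^{-js}\psi(\Lambda^ju)$ for $1\le j\le N$. Let $F=\sum_j\phi_j$ and $K(x,y)=\sum_j\phi_j(x^1)\phi_j(y^1)$. The supports are disjoint, so $\|K\|\le C$. Also $\|F\|_K\le\sqrt N$.

Let $x\in[0,1]^n$ with $x^1\le\Lambda^{-N}/4$. Consider those $h$ with $|h|\le\Lambda^{-j}/2$ and $\Lambda^j(x^1+2h^1)\in[1/2,3/4]$. The function $F^{(s-1)}$ vanishes at $x^1$ and at $x^1+h^1$, so
$$|\delta_hF^{(s-1)}(x)|\ge|\eta(\Lambda^j(x^1+2h^1))|.$$
These $N$ sets of vectors $h$ are disjoint, because $\Lambda^jh^1\in[1/8,3/8]$. Each contributes at least a fixed positive amount to $\mathscr DF(x)$. Hence $\|\mathscr DF\|_{L^p(\mu)}\ge cN\Lambda^{-N/p}$. Taking $N=\lceil p\rceil$ and normalizing $K$ and $F$ completes the proof. □

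## 4. Consequences for learning with derivative data

The regularization schemes of [17], including Hermite learning, minimize $\mathscr E(f)+\lambda\|f\|_K^2$ over $\mathscr H_K$. Here $\mathscr E\ge0$ depends on finitely many values and derivatives of $f$. A minimizer satisfies $\|f\|_K^2\le\mathscr E(0)/\lambda$, so Theorem 1 bounds its Besov seminorms and its Dini integral. Likewise, any error estimate in $\|\cdot\|_K$ gives one at the same rate in $C^s\cap B^s_{p,q}(X)$ for every admissible pair.

These bounds depend on the kernel only through $\|K\|$. They therefore persist when the kernel is itself chosen from the data.

**Corollary 1.** *Let $K_i\in C^{2s}(X\times X)$ be Mercer kernels, and let $f_i\in\mathscr H_{K_i}$ converge pointwise to $f\in C^s(X)$. Then (2.2) and (2.3) hold for $f$, with $\|K\|^{1/2}\|f\|_K$ replaced by $\liminf_i\|K_i\|^{1/2}\|f_i\|_{K_i}$.*

**Proof.** We may assume that the lower limit is finite, and pass to a subsequence along which it is a limit. By (1.1), the $f_i$ are then bounded in $C^s(X)$. The Arzelà–Ascoli theorem on closed balls in $X^o$ shows that $D^\alpha f_i\to D^\alpha f$ on $X^o$ for $|\alpha|=s-1$. Now apply Theorem 1 and Fatou's lemma. □

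In particular, the $C^s$ function of Example 1 lies in no RKHS with a $C^{2s}$ kernel. Any sequence that approximates it pointwise has $\|K_i\|^{1/2}\|f_i\|_{K_i}\to\infty$, however the kernels are tuned.

Theorems 1 and 2 decide which spaces $B^s_{p,q}$ with $1\le p<\infty$ contain every RKHS with a $C^{2s}$ kernel. They do not characterize the individual functions that lie in at least one such RKHS, and we leave that question open.
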